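# The Computational Cost of Robust Clustering for Separated Normal Mixtures with a Common Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a mixture of $N$ normal populations in $\mathbb R^d$ with weights $p$ and an unknown common covariance matrix, observed with a fraction $\varepsilon$ of adversarial outliers. We define an explicit index $t=t(p,\varepsilon)$. If $\varepsilon$ is below an absolute constant and the populations are sufficiently separated, one affine invariant semidefinite program clusters all but an expected fraction $O(\varepsilon)$ of the data. The sample size and the program size are $(2d)^{O(t)}(N/\varepsilon)^{O(1)}$. For statistical query algorithms an exponent of order $t$ is necessary at every separation. For every weight vector, the two bounds agree up to constant factors in the exponent and in $\varepsilon$.

**Key Words:** Cluster analysis, outliers, common covariance matrix, semidefinite programming, statistical queries, quadrature

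**AMS Subject Classification:** Primary 62H30; secondary 62F35, 68Q17, 90C22

## 1 Introduction

This paper asks how much computation is needed to cluster contaminated data when the metric in which the clusters are separated is unknown.

Gallegos [11] and Gallegos and Ritter [12] treat normal populations with an unknown common covariance matrix by minimizing the determinant of the pooled scatter matrix over all subsets of a given size and all their partitions. The resulting covariance estimate withstands many more outliers than a single cluster has members. The minimization is a combinatorial search, and the descent algorithm of [11] need not find its optimum. This leaves open what such robustness costs if the clusters are to be found with a guarantee.

The known guarantees rest on the sum–of–squares method, which was brought to mixtures in [13] and [16]. In the robust algorithms of [3] and [6], the exponent of the dimension $d$ grows at least linearly with the number $N$ of clusters. For a common covariance matrix and least weight $w$, Buhai and Steurer [5] obtain a partial clustering in quasi–polynomial time. They also point out that outliers can imitate very small weights. Anderson, Bafna, Buhai, Kothari and Steurer [2] obtain a full clustering in time $d^{O(\log^2(1/w))}f(1/w)$, with a triply exponential $f$, when the outlier fraction is much smaller than $w$.

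Lower bounds are known for statistical query algorithms. The exponent is $\Omega(N)$ for certain very unequal weights [9] and $\Omega(\log N)$ for equal weights [7]. To our knowledge, the published work does not determine how the exponent depends on the weights and the contamination together.

We determine this dependence for sufficiently separated mixtures, up to constant factors in the exponent and in the outlier fraction $\varepsilon$. We assume that $\varepsilon$ lies below an absolute constant, but the outliers may outnumber every cluster. For $N$ equal weights the exponent is of order
$$(1+\varepsilon N)^2\,\log\frac{4}{\varepsilon+1/N}.$$
Thus it is of order $\log N$ until the outliers are as numerous as one cluster. From there on it grows essentially with the square of their number.

Section 2 defines the index for arbitrary weights and states the two theorems. In Section 3 we replace the configurations of [11], each a subset with a partition, by a convex set of relaxed configurations.

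Section 4 contains the main argument, which shows that no relaxed configuration overestimates the covariance matrix by much. We fix a direction and look at the upper tail of the projected data. Being a half–line, this tail has a fixed share of its Hermite expansion in low degrees. It also consists mostly of a few short intervals, and these have almost no such share if the fitted variance is large.

Section 5 derives the algorithm from this bound. Section 6 proves the lower bound by constructing quadrature formulas with prescribed weights.

### 1.1 General notation and results

Except as subscripts, $C$ and $c$ denote positive absolute constants whose values may change. We write $1..n$ for $\{1,\dots,n\}$. The standard normal law on $\mathbb R$ is $\gamma$, with density $\varphi$ and upper tail $\bar\Phi$. Norms $\|\cdot\|_q$ refer to the standard normal law. We use the following known facts.

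(a) The orthonormal Hermite polynomials satisfy $uh_i=\sqrt{i+1}\,h_{i+1}+\sqrt i\,h_{i-1}$. Moreover, $\int u^{2k}d\gamma\le k^k$.

(b) A polynomial $f$ of degree at most $k$ satisfies $\|f\|_4\le3^{k/2}\|f\|_2$ (hypercontractivity), and hence $\|f\|_2\le3^k\|f\|_1$. In one variable, $\|f'\|_1\le C\sqrt k\,\|f\|_1$, cf. Freud [10].

(c) We write $f\preceq g$ if $g-f$ is a sum of squares of polynomials. Nonnegative polynomials in one variable are sums of squares, and so are integrals of squares of bounded degree. If $f$ is univariate of degree at most $D$ and $|f|\le1$ on $[-R,R]$, then $|f(u)|\le(2|u|/R)^D$ for $|u|\ge R$.

(d) For a law $\nu$ on $\mathbb R$ and a unit vector $v\in\mathbb R^d$, let $P^\nu_v$ be the product of $\nu$ along $v$ and the standard normal law on $v^\perp$. Suppose that $k$ is even and that $\nu$ and $\gamma$ have the same first $k$ moments. Then, for large $d$, uniformly distributed $v$, and every $f:\mathbb R^d\to[-1,1]$,
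$$\Pr_v\Big[\,\big|\textstyle\int f\,dP_v^\nu-\int f\,dN_d(0,I)\big|\ge C_k\,d^{-k/16}\Big]\le2^{-d^{c}},$$
where $C_k$ depends only on $k$. This is a special case of the main proposition of [8], Section 3.

## 2 The Problem

### 2.1 Background

Let $X_1,\dots,X_n$ be independent observations from
$$\sum_{j=1}^Np_j\,N_d(\mu_j,\Sigma),\qquad p_j>0,\quad\Sigma>0.\tag{1}$$
Let $\mathcal C_j\subseteq1..n$ be the set of indices drawn from population $j$. The *separation* is $\Delta=\min_{i\ne j}\|\Sigma^{-1/2}(\mu_i-\mu_j)\|$. An adversary who sees the sample replaces at most $\varepsilon n$ observations by arbitrary points. The resulting data are $x_1,\dots,x_n$.

A *clustering* is a family of disjoint subsets of $1..n$. Match some of these subsets one–to–one with populations, and count the indices that do not lie in a subset matched with their own population. The least possible count is the *error* of the clustering.

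### 2.2 Definition

For $w>0$ let $\ell(w)=\sum_{j:\,p_j<w}p_j$. For $0<\varepsilon<1$, call $w\in\{p_1,\dots,p_N\}$ *admissible* if $\ell(w)<1-\varepsilon$. The *index* is
$$t(p,\varepsilon)=\min_{w\text{ admissible}}\Big(\frac{\delta(w)}w\Big)^2\log\frac4{\delta(w)},\qquad\delta(w)=\varepsilon+w+\ell(w).\tag{2}$$
The least weight $p_{\min}$ is always admissible. Since $w\le\delta(w)\le2$, the index is at least $\log2$.

### 2.3 Theorem

There are absolute constants $C$ and $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $L=\log(N/\varepsilon)$, let $T$ be an integer, and let
$$n\ge(2d)^{CT}(N/\varepsilon)^C.\tag{3}$$
Assume one of the following two conditions.

(a) $T\ge Ct$ and $\Delta^2\ge C\,t\,L\,e^{11L/T}$, where $t=t(p,12\varepsilon)$.

(b) $\varepsilon\le p_{\min}$, $\;T\ge C\log(1/\varepsilon)$, and $\Delta^2\ge C\log^2(1/\varepsilon)/\log(2+p_{\min}/\varepsilon)$.

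Then Algorithm 5.1, which receives only the data, $\varepsilon$, $N$ and $T$, has expected error at most $C\varepsilon n$. It solves one semidefinite program of size $n^{O(1)}$ and performs $n^{O(1)}$ further operations.

For the converse, recall that a *statistical query algorithm* with tolerance $\tau$ adaptively asks for expectations of functions $\mathbb R^d\to[-1,1]$ and receives answers with error at most $\tau$. Sample averages attain this accuracy with about $\tau^{-2}$ observations.

### 2.4 Theorem

Fix weights $p$, a number $\Delta_0>0$, and $0<\varepsilon\le1/3$, and suppose that $t=t(p,\varepsilon)\ge C$. For each unit vector $v\in\mathbb R^d$ there are

- a mixture $M_v$ of the form (1), with weights $p$ and separation at least $\Delta_0$, and
- a law $P_v$ within total variation distance $3\varepsilon$ of $M_v$,

such that the following holds. Let $v$ be uniformly distributed. Let an algorithm make at most $2^{d^c}$ queries of tolerance $d^{-ct}$ to $P_v$ and return a classifier $\mathbb R^d\to1..N$. Then, for suitable valid answers, its expected accuracy on $M_v$ under the best relabeling is at most $\max_jp_j+o(1)$ as $d\to\infty$.

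A constant classifier already has accuracy $\max_jp_j$.

### 2.5 Remarks

(a) The two theorems use the index at contamination levels that differ by a constant factor. If $K\ge1$ and the minimizer in (2) stays admissible at level $K\varepsilon$, then $t(p,K\varepsilon)\le K^2t(p,\varepsilon)$. The exponents then match at the same level. This is the case for equal weights, where (2) is the formula of the introduction.

(b) If one weight $p_1$ exceeds $12\varepsilon$, then $t(p,12\varepsilon)\le3/p_1^2$. So a single cluster of constant weight makes the cost polynomial in $d$ and $N/\varepsilon$, whatever the other weights are. The separation required is then a power of $N/\varepsilon$.

(c) Let $\varepsilon=p_{\min}^{1+\eta}\le\varepsilon_0$ with $0<\eta\le1$. Part (b) of Theorem 2.3 gives the cost $(2d)^{O(\log(1/p_{\min}))}$ at separation $\Delta^2\ge C\eta^{-1}\log(1/p_{\min})$. For fixed $\eta$ this order cannot be lowered: with equal weights and equidistant collinear means, even the Bayes rule errs with probability at least $\bar\Phi(\Delta/2)$. We do not claim that the separation in part (a) is optimal.

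(d) The set over which the algorithm optimizes is invariant under nonsingular affine maps of the data. No bound on the means or on the condition number of $\Sigma$ is assumed. We measure the cost of a semidefinite program by its size and do not analyze rounding errors.

## 3 Relaxed configurations

Imagine a fitted mixture with common covariance matrix $BB^\top$. Choose one of its clusters, with mean $m$, and draw three points $y_1,y_2,y_3$ from it independently. Each point is either an observation $x_a$ or a missing point, to which we give the index $0$. The following definition keeps only properties of this experiment that are convex in its moments. Normal moment constraints on candidate clusters are also used in [6].

### 3.1 Definition

Let $I=0..n$. A *relaxed configuration* is a family $(\Lambda_{abc})_{a,b,c\in I}$ of linear functionals on the polynomials of degree at most $2T$ in $y_1,y_2,y_3,m\in\mathbb R^d$ and $B\in\mathbb R^{d\times d}$. We put $\Lambda_{ab}=\sum_c\Lambda_{abc}$, $\Lambda_a=\sum_b\Lambda_{ab}$ and $\Lambda=\sum_a\Lambda_a$, and we require the following.

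**(R1)** $\Lambda[1]=1$, and $\Lambda_{abc}[f^2]\ge0$ for $\deg f\le T$. The family is invariant under simultaneous permutations of $(a,b,c)$ and $(y_1,y_2,y_3)$.

**(R2)** If $a\ne0$ and $\deg f<2T$, then $\Lambda_{abc}[(y_1-x_a)f]=0$.

**(R3)** $\Lambda_{ab}[f]=\Lambda_{ab}[\mathbb Ef(y_1,y_2,m+BZ,m,B)]$ for $\deg f\le 2T$, where $Z\sim N_d(0,I)$.

**(R4)** If $f$ depends only on $B$ and $\deg f\le T$, then $\Lambda_0[f^2]\le4\varepsilon\Lambda[f^2]$, and $\Lambda_a[f^2]\le\Lambda[f^2]/n$ for $a\ne0$.

**(R5)** For every $c\in I$ and all polynomials $f_a$ of degree at most $T$,
$$\sum_{a,b}\Lambda_{abc}\big[f_a(y_1,y_3,m,B)\,f_b(y_2,y_3,m,B)\big]\ge0.$$

These are linear equations and linear matrix inequalities in at most $(n+1)^3(3d)^{4T}$ unknowns. An affine map $x\mapsto Ax+b$ of the data corresponds to the substitution $(y_i,m,B)\mapsto(Ay_i+b,Am+b,AB)$. It leaves the set of possible matrices $(\Lambda_{ab}[1])$ unchanged.

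Call population $j$ *major* if $p_j\ge\varepsilon/N$. Call the uncontaminated sample *regular* if it has the following two properties.

**(S1)** For every major $j$ and every polynomial $f$ of degree at most $T$,
$$\frac{1-\varepsilon}n\sum_{a\in\mathcal C_j}f(X_a)^2\le p_j\int f^2\,dN_d(\mu_j,\Sigma).$$

**(S2)** For every $j$, every $v\in\mathbb R^d$ and every interval $J$, the number $\frac1n\#\{a\in\mathcal C_j:v^\top X_a\in J\}$ is within $\varepsilon/N$ of its expectation.

### 3.2 Lemma

Under (3), the sample is regular with probability at least $1-\varepsilon$. For a regular sample there is a relaxed configuration $\Lambda^*$ such that
$$\Lambda^*_{ab}[1]\ge\frac1{4n^2}\tag{4}$$
whenever $a$ and $b$ are unreplaced indices of the same major population.

**Proof.** Let $h$ be the vector of the orthonormal Hermite polynomials of degree at most $T$ for $N_d(\mu_j,\Sigma)$. It has at most $(d+1)^T$ entries. By 1.1(b), the matrix $(np_j)^{-1}\sum_{a\in\mathcal C_j}h(X_a)h(X_a)^\top$ has expected squared Frobenius distance at most $(3d+3)^{2T}/(np_j)$ from the identity. A distance of at most $\varepsilon$ implies (S1). Hence (S1) fails with probability at most $(3d+3)^{2T}N^2/(\varepsilon^3n)\le\varepsilon/2$. Slabs have Vapnik–Chervonenkis dimension $O(d)$, so (S2) also fails with probability at most $\varepsilon/2$.

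For $a\ne0$, let $\Gamma_{ja}$ be the mass $(1-\varepsilon)/n$ at $x_a$ if $j$ is major and $a\in\mathcal C_j$ is unreplaced. Otherwise let $\Gamma_{ja}=0$. Put
$$\Gamma_{j0}=p_jN_d(\mu_j,\Sigma)-\sum_{a\ne0}\Gamma_{ja}.$$
By (S1), this signed measure is nonnegative on squares of polynomials of degree at most $T$. Define
$$\Lambda^*_{abc}[f]=\sum_jp_j^{-2}\iiint f(y_1,y_2,y_3,\mu_j,\Sigma^{1/2})\,d\Gamma_{ja}(y_1)\,d\Gamma_{jb}(y_2)\,d\Gamma_{jc}(y_3).$$

Tensor products of positive semi–definite forms are positive semi–definite, which gives (R1). Conditions (R2), (R3) and (4) are immediate. In (R5), the term of population $j$ is the $\Gamma_{jc}$–integral of a square. By (S2), at most $2\varepsilon n$ indices come from populations that are not major. Therefore $\Lambda_0^*[1]\le1-(1-\varepsilon)(1-3\varepsilon)\le4\varepsilon$. Since $B$ is constant, (R4) follows. □

## 4 Technical results

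In this section we fix a relaxed configuration and a vector $v$ with $v^\top\Sigma v=1$. We write
$$z_a=v^\top x_a,\qquad s=\|B^\top v\|^2,\qquad s_k=\Lambda[s^k].$$
Thus $s$ is the fitted variance in direction $v$, and our aim is to bound its moments. In 4.1–4.4 we assume $s_T>0$ and put $\bar\rho=(s_{T-1}/s_T)^{1/2}$.

### 4.1 Standardized coordinates

Let $f(u_1,u_2,u_3,\rho)$ be a polynomial of degree at most $2T$. Substitute $u_i=v^\top(y_i-m)/\sigma$ and $\rho=1/\sigma$, and multiply by $\sigma^{2T}$. In the resulting polynomial, delete the odd powers of $\sigma$ and replace $\sigma^2$ by $s$. Call the result $f^\sharp$ and define
$$E_{abc}[f]=\Lambda_{abc}[f^\sharp]/s_T.$$
Define $E_{ab}$ and $E_a$ by summation as before, and put $E_U=\sum_{a\in U}E_a$.

If $\deg f\le T$, then $\sigma^Tf=f_0+\sigma f_1$ with polynomials $f_0,f_1$ in the original variables, and $(f^2)^\sharp=f_0^2+sf_1^2$. Since $s$ is a sum of squares of linear forms, (R1) and (R5) hold for $E$ as well. The other conditions give the following.

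**(E2)** For $a,b\ne0$, a factor $u_2-u_1$ under $E_{abc}$ may be replaced by $\rho(z_b-z_a)$.

**(E3)** $E_{ab}[f]=E_{ab}[\int f\,d\gamma(u_3)]$. By symmetry, summation over any index integrates the corresponding variable against $\gamma$.

**(E4)** $E_0[1]\le4\varepsilon$. For $a\ne0$ we have $E_a[1]\le1/n$ and $E_a[\rho^2]\le\bar\rho^2/n$.

Here (E3) is checked on monomials, using that $v^\top BZ$ is normal with variance $s$. Since $E_I[1]=1$, (E4) implies
$$\frac{\#U}n-4\varepsilon\le E_U[1]\le\frac{\#U}n,\qquad U\subseteq1..n.\tag{5}$$

Let $g=(g_a)_{a\in I}$ and $g'$ be families of polynomials in $\rho$ of degree at most one, for example indicators $1_U$. By (R5), summed over $c$, there are vectors $\hat g(i)$ in a Euclidean space, linear in $g$, such that
$$\langle\hat g(i),\hat g'(l)\rangle=\sum_{a,b}E_{ab}\big[g_a\,g'_b\,h_i(u_1)\,h_l(u_2)\big],\qquad i,l<T.$$
They play the part of the Hermite coefficients of $g$. We use the seminorms
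$$|g|_k^2=\sum_{i=0}^k|\hat g(i)|^2,\qquad\|g\|^2=\sum_aE_a[g_a^2].$$

### 4.2 Lemma

Let $2k+1\le T$. Then $|g|_k\le\|g\|$. If $G(u_1,u_2)$ has degree at most $k$ in each variable, then
$$\Big|\sum_{a,b}E_{ab}[g_ag'_b\,G]\Big|\le\|G\|_{\rm op}\,|g|_k\,\|g'\|,\tag{6}$$
where $\|G\|_{\rm op}$ is the norm of the integral operator with kernel $G$ on $L^2(\gamma)$.

**Proof.** Let $H(u,u')=\sum_{i\le k}h_i(u)h_i(u')$. By (R5) and (E3),
$$0\le\sum_{a,b,c}E_{abc}\big[(g_c-g_aH(u_1,u_3))(g_c-g_bH(u_2,u_3))\big]=\|g\|^2-2|g|_k^2+|g|_k^2.$$
Now write $G=\sum G_{il}h_i(u_1)h_l(u_2)$. The sum in (6) equals $\sum G_{il}\langle\hat g(i),\hat g'(l)\rangle$, whose modulus is at most $\|G\|_{\rm op}|g|_k|g'|_k$. □

The next lemma is a form of anti–concentration, cf. [15] and [18]. Its proof uses a positive commutator in the manner of Mourre [17].

### 4.3 Lemma (Short intervals)

Let $7\le k\le T/4$. Let $Z\subseteq1..n$ be such that all $z_a$, $a\in Z$, lie in an interval of length $r$. Then
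$$|1_Z|_k^2\le C\sqrt k\,\big(r\bar\rho+T^{-1/2}\big)\,\frac{\#Z}n.$$

**Proof.** Put $K=\lfloor T/4\rfloor$ and $\theta_i=\big((i+k)^{-1/2}-(K+k)^{-1/2}\big)_+$. Define
$$Y=\sum_{i\ge0}\sqrt{i+1}\,\theta_i\big(h_{i+1}(u_1)h_i(u_2)-h_i(u_1)h_{i+1}(u_2)\big),\qquad G=(u_1-u_2)Y.$$
The coefficients of $Y$ are at most one, so $\|Y\|_{\rm op}\le2$.

Let $g=1_Z$ and $g'_a=\rho(z_a-\bar z)g_a$, where $\bar z$ is a point of the interval and $g_0'=0$. By (E4), $\|g\|^2\le\#Z/n$ and $\|g'\|^2\le r^2\bar\rho^2\#Z/n$. Hence (E2) and (6) give
$$\sum_{a,b}E_{ab}[g_ag_bG]=\sum_{a,b}E_{ab}\big[(g'_ag_b-g_ag'_b)Y\big]\le4r\bar\rho\,\frac{\#Z}n.\tag{7}$$

By 1.1(a), the matrix of $G$ is symmetric, its indices are at most $K+1$, and its only nonzero entries are
$$G_{ii}=2(i+1)\theta_i-2i\theta_{i-1},\qquad G_{i,i+2}=G_{i+2,i}=\sqrt{(i+1)(i+2)}\,(\theta_i-\theta_{i+1}).$$
Let $y=i+k-2$. The differences $\theta_l-\theta_{l+1}$ with $l\ge i-2$ lie between $0$ and $y^{-3/2}/2$. Moreover,
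$$\theta_i\ge(y+2)^{-1/2}-K^{-1/2}\ge(y-1)y^{-3/2}-K^{-1/2}.$$
Therefore
$$G_{ii}-\sum_{l\ne i}|G_{il}|\ge2\theta_i-(2i+1)y^{-3/2}\ge(2k-7)y^{-3/2}-2K^{-1/2}.$$
The first term on the right is positive, and it is at least $1/(3\sqrt k)$ for $i\le k$. By Lemma 4.2, the left side of (7) is thus at least $|g|_k^2/(3\sqrt k)-2K^{-1/2}\|g\|^2$. This gives the claim. □

### 4.4 Lemma (Half–lines)

There are an integer $A_0\ge7$ and a constant $c_0>0$ with the following property. Let $4\varepsilon\le\delta<1$, $\lambda=\lceil\log(1/\delta)\rceil$ and $T\ge4A_0\lambda$. Let $U=\{a\in1..n:z_a>\eta\}$ for some $\eta\in\mathbb R$. If $\omega:=E_U[1]\ge A_0\delta$, then
$$|1_U|^2_{A_0\lambda}\ge c_0\,\omega.$$

**Proof.** Two independent neighbors of a point of $U$ lie on opposite sides of it with fixed probability, and then one of them lies in $U$. We express this by polynomials of degree $O(\lambda)$.

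*(i) A polynomial that flattens the normal density.* Let
$$\chi(u)=\sum_{i=0}^\lambda\frac{(u^2/8)^i}{i!},\qquad W(u)=\chi(u)^4e^{-u^2/2}.$$
Then $W^{1/4}$ is the probability that a Poisson variable with mean $x=u^2/8$ is at most $\lambda$. With $q=e^{-x}x^\lambda/\lambda!$ we have $|W'|\le\sqrt{8x}\,q$, $q\le1$ and $xq\le\lambda+1$. Hence
$$0\le W\le1,\qquad|W'|\le4\sqrt\lambda,\qquad W(u)\ge\tfrac1{16}\ \text{ for }u^2\le4\lambda.\tag{8}$$

From $|\chi'|\le|u|\chi/4$ and $|u\chi'|\le2\lambda\chi$ we get $\chi'^2\preceq\frac\lambda2\chi^2$. With $u(\tau)=u_1+\tau(u_2-u_1)$, it follows that
$$(\chi(u_2)-\chi(u_1))^2\preceq(u_2-u_1)^2\int_0^1\chi'(u(\tau))^2d\tau\preceq\frac\lambda4(u_2-u_1)^2\big(\chi(u_1)^2+\chi(u_2)^2\big).$$
The last step uses the trapezoidal rule for $\chi^2$. Its excess is $\frac12(u_2-u_1)^2\int_0^1\tau(1-\tau)(\chi^2)''(u(\tau))\,d\tau$, which is a sum of squares because $\chi^2$ is convex.

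Let $k=A_1\lambda$, where the integer $A_1\ge1$ will be chosen at the end. Put $\xi=\sqrt k(u_2-u_1)$ and $\zeta=\sqrt k(u_3-u_1)$. The last display implies
$$\chi(u_2)^2\preceq(2+\xi^2)\chi(u_1)^2+\frac\lambda k\,\xi^2\chi(u_2)^2.\tag{9}$$

*(ii) Three kernels.* Let $J(\xi)=(\sin\xi/\xi)^4$, and let $J_l$ be its Taylor polynomial of order $l=A_2k$, where $A_2\ge6$ is an integer. Define the square
$$\Omega=k\,(\xi-\zeta)^2J_l(\xi)^2J_l(\zeta)^2\chi(u_2)^2\chi(u_3)^4$$
and the polynomials
$$\begin{aligned}
F_1(u_1)&=-\iint\xi\zeta\,\chi(u_2)^2\,\Omega\;d\gamma(u_2)d\gamma(u_3),\\
F_2(u_1)&=\iint\xi^2(\xi-\zeta)^2\chi(u_2)^2\,\Omega\;d\gamma(u_2)d\gamma(u_3),\\
G(u_1,u_2)&=\int(2+\xi^2)(\xi-\zeta)^2\chi(u_1)^2\,\Omega\;d\gamma(u_3).
\end{aligned}$$
All integrands have degree at most $D=8l$. A tilde will denote the same expressions with $J$ in place of $J_l$. The constants in this step do not depend on $A_1$.

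Put $\nu_r(u)=\int\xi^rJ(\xi)^2W(u+\xi/\sqrt k)\,d\xi$. Expanding $\xi\zeta(\xi-\zeta)^2$ gives $\tilde F_1=(\nu_2^2-\nu_1\nu_3)/\pi$. By (8), for $r\le3$,
$$\nu_r(u)=W(u)\int\xi^rJ(\xi)^2d\xi+O\big(\sqrt{\lambda/k}\big),$$
and the integral vanishes for odd $r$. Since $J^2\le\min(1,\xi^{-8})$, we obtain, for some $c_1>0$,
$$\tilde F_1(u)\ge c_11_{\{u^2\le4\lambda\}}-C\sqrt{\lambda/k},\qquad|\tilde F_1|,\ |\tilde F_2|\le C.\tag{10}$$
Also,
$$0\le\tilde G\,\sqrt{\varphi(u_1)\varphi(u_2)}\le C\sqrt k\,(1+\xi^2)^3J(\xi)^2.$$
The right side is a convolution kernel with bounded Lebesgue integral. Hence $\|\tilde G\|_{\rm op}\le C$.

The Taylor coefficients of $J$ are dominated by those of $e^{4\xi}$. Thus $|J_l(\xi)|\le e^{4|\xi|}$ and $|J(\xi)-J_l(\xi)|\le2^{-l}e^{8|\xi|}$. Furthermore, $\chi(u)\le8^\lambda e^{u^2/64}$. Integration gives
$$|F_i(u)-\tilde F_i(u)|\le2^{-l}e^{Ck+C\sqrt k|u|},\qquad\|G-\tilde G\|_{L^2(\gamma\otimes\gamma)}\le2^{-l}e^{Ck},$$
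with $C$ independent of $A_2$. Fix $A_2$ so large that both bounds are at most $e^{-k}$ for $|u|\le R:=4\sqrt D$.

Then $\|G\|_{\rm op}\le C$, and (10) holds for $F_1,F_2$ on $[-R,R]$. By 1.1(c),
$$F_1\succeq c_1-C\sqrt{\lambda/k}-c_1\Big(\frac{u^2}{4\lambda}\Big)^\lambda-C\Big(\frac{2u}R\Big)^D,\qquad F_2\preceq C+C\Big(\frac{2u}R\Big)^D.$$
The two monomials are squares, with $\gamma$–integrals at most $4^{-\lambda}\le\delta$ and $8^{-D/2}\le\delta$. By (E3), these integrals bound their values under $E_U$. Taking $A_0\ge8A_1A_2$, so that $D\le A_0\lambda$, we conclude that
$$E_U[F_1]\ge\big(c_1-C\sqrt{\lambda/k}\big)\omega-C\delta,\qquad E_U[F_2]\le C(\omega+\delta).\tag{11}$$

*(iii) Use of the order.* Let $\bar U=U\cup\{0\}$. By (E3),
$$E_U[F_1]=-\sum_{a\in U}\sum_{b,c\in I}E_{abc}\big[\xi\zeta\,\chi(u_2)^2\Omega\big].$$
If $b,c\notin\bar U$, then (E2) replaces $\xi\zeta$ by $k\rho^2(z_b-z_a)(z_c-z_a)$. This is a positive multiple of $\rho^2$, so these terms contribute at most zero.

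In the other terms we use $-\xi\zeta\preceq(\xi-\zeta)^2/4$. The polynomial $\chi(u_2)^2\Omega$ is symmetric in $u_2$ and $u_3$. Therefore
$$\begin{aligned}
2E_U[F_1]&\le\sum_{a\in U,\,b\in\bar U,\,c\in I}E_{abc}\big[(\xi-\zeta)^2\chi(u_2)^2\Omega\big]\\
&\le\sum_{a\in U,\,b\in\bar U}E_{ab}[G]+\frac\lambda kE_U[F_2].
\end{aligned}$$
The second inequality follows from (9), after the sum of the last term has been extended to all $b\in I$.

Now (6), (11) and $\|1_{\bar U}\|^2\le\omega+\delta$ give
$$\big(c_1-C\sqrt{\lambda/k}\big)\omega-C\delta\le C\,|1_U|_D\sqrt{\omega+\delta}.$$
The claim follows by choosing first $A_1$ and then $A_0$ large. □

We now combine the two lemmas to obtain the main result of this section. It needs no separation.

### 4.5 Theorem

There is an absolute constant $\delta_0>0$ with the following property. Let the sample be regular and let $w>0$. In each of the two cases below, every relaxed configuration satisfies
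$$\Lambda\big[(v^\top BB^\top v)^k\big]\le(S\,v^\top\Sigma v)^k\qquad\text{for all }v\in\mathbb R^d,\ k\in1..T.\tag{12}$$

(a) $\ell(w)\le1-12\varepsilon$, $\;T\ge C/w^2$, and $S=C/w^2$.

(b) $4\varepsilon+\ell(w)\le\delta\le\delta_0$, $\;T\ge C(1+\delta/w)^2\log(1/\delta)$, and
$$S=\frac{C(1+\delta/w)^2\log(1/\delta)}{\log(2+w/\delta)}.$$

**Proof.** We may assume $v^\top\Sigma v=1$. Since $\Lambda[s^{k-1}(s-x)^2]\ge0$ for all real $x$, we have $s_k^2\le s_{k-1}s_{k+1}$ for $1\le k<T$. If $s_T=0$, then all $s_k$ with $k\ge1$ vanish. Otherwise it suffices to prove $\bar\rho^2\ge1/S$, because the ratios $s_k/s_{k-1}$ are then defined and nondecreasing. Call population $j$ *heavy* if $p_j\ge w$, and put $m_j=v^\top\mu_j$.

(a) The heavy populations have total weight $H\ge12\varepsilon$, and there are at most $H/w$ of them. For heavy $j$, let $Z_j$ be the set of unreplaced $a\in\mathcal C_j$ with $|z_a-m_j|\le2$. By (S2) and (5),
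$$\sum_j\frac{\#Z_j}n\le2H,\qquad\sum_jE_{Z_j}[1]\ge0.95H-6\varepsilon\ge\frac H4.$$
Moreover, $E_{Z_j}[1]=\langle\hat1_{Z_j}(0),\hat1_I(0)\rangle\le|1_{Z_j}|_7$. The Cauchy–Schwarz inequality and Lemma 4.3 give
$$\frac{Hw}{16}\le\sum_jE_{Z_j}[1]^2\le C\big(\bar\rho+T^{-1/2}\big)H.$$
Hence $\bar\rho\ge cw$.

(b) Let $A=\max(2A_0,16/c_0)$ and $\delta_0=1/(2A)$. Choose $\eta$ such that $\sum_jp_j\bar\Phi(\eta-m_j)=A\delta$, and let $U$ and $\lambda$ be as in Lemma 4.4. By (S2) and (5),
$$E_U[1]\ge A\delta-6\varepsilon\ge\frac{A\delta}2,\qquad\frac{\#U}n\le2A\delta.$$

We assign an interval of length $r$ to each heavy population. If $m_j\ge\eta$, it is the interval centered at $m_j$. These populations have total weight at most $2A\delta$. All other heavy populations receive $(\eta,\eta+r]$. So there are $M\le1+2A\delta/w$ intervals.

We claim that, for
$$r=\frac{C}{\sqrt{\log(2+w/\delta)}},$$
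the heavy populations have total mass at most $\delta$ above $\eta$ and outside their own intervals. We use the inequality $\bar\Phi(z+r)\le e^{-zr-r^2/2}\bar\Phi(z)$ for $z\ge0$.

- If $w<10A\delta$, the mass in question is at most $4A\delta\,\bar\Phi(r/2)+A\delta e^{-r^2/2}$. A large constant $r$ suffices.
- If $w\ge10A\delta$, every heavy $j$ satisfies $\bar\Phi(\eta-m_j)\le A\delta/w\le1/10$. Hence $\eta-m_j\ge z:=c\sqrt{\log(2+w/\delta)}$, and the mass is at most $A\delta e^{-zr}$.

This proves the claim.

We can therefore partition $U$ into sets $Z_1,\dots,Z_M$, each lying in one interval, and a remainder $O$. The remainder consists of replaced points, points of populations that are not heavy, and points outside their own interval. By (S2), $\#O/n\le3\varepsilon+\ell(w)+\delta\le2\delta$.

Put $k=A_0\lambda$. Apply Lemma 4.4 to $U$, Lemma 4.2 to $O$, and Lemma 4.3 to the $Z_i$. This gives
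$$\sqrt{c_0A\delta/2}\le|1_O|_k+\sum_i|1_{Z_i}|_k\le\sqrt{2\delta}+\Big(C\sqrt k\,\big(r\bar\rho+T^{-1/2}\big)M\cdot2A\delta\Big)^{1/2}.$$
The left side is at least $2\sqrt{2\delta}$. Thus $r\bar\rho+T^{-1/2}\ge c/(M\sqrt\lambda)$. By the assumption on $T$, we get $\bar\rho^{-2}\le CM^2r^2\lambda\le S$. □

## 5 The algorithm

By Theorem 4.5, no relaxed configuration links many typical points of different populations. By Lemma 3.2, some relaxed configuration links all unreplaced points within each major population. We therefore ask for as many links as possible. The last step below is the pivot rule of [1].

### 5.1 Description

Put $\theta=(\varepsilon/N)^4$.

(i) Maximize $\sum_{a,b\in1..n}R_{ab}$, up to an additive error $\theta n^2$, over all relaxed configurations and all symmetric matrices $R$ with
$$0\le R_{ab}\le\min\big(1,\;4n^2\Lambda_{ab}[1]/\theta\big).$$
If the program is infeasible, return any clustering.

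(ii) Join $a\ne b$ by an edge if $R_{ab}\ge1/2$. Call three vertices a *conflict* if they span exactly two edges.

(iii) While more than $8\theta n^3$ conflicts remain, choose one uniformly at random and delete its three vertices.

(iv) Draw $\lceil\theta^{-1/2}\rceil$ pivots independently and uniformly from $1..n$, and ignore those that were deleted. Assign each remaining vertex to the first pivot that is equal or adjacent to it. Return the resulting groups, with the unassigned remaining vertices as singletons.

### 5.2 Proposition

Assume (3). Suppose that (12) holds, with some $S\ge1$, whenever the sample is regular, and that $\Delta^2\ge CSLe^{11L/T}$. Then the expected error of the algorithm is at most $C\varepsilon n$.

**Proof.** For $i\ne j$, let $v_{ij}$ be the multiple of $\Sigma^{-1}(\mu_i-\mu_j)$ with $v_{ij}^\top\Sigma v_{ij}=1$ and $v_{ij}^\top(\mu_i-\mu_j)\ge\Delta$. Call $a\in\mathcal C_i$ *good* if it is unreplaced, $i$ is major, and $|v_{ij}^\top(X_a-\mu_i)|\le\Delta/4$ for all $j\ne i$. Since $2Ne^{-\Delta^2/32}\le\varepsilon$, the expected number of other indices is at most $3\varepsilon n$. Irregular samples contribute at most $\varepsilon n$ to the expected error. We now fix a regular sample.

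*Edges between populations.* Put $k=\min(T,\lceil L\rceil)$. By (R3) and (12),
$$\Lambda\big[(v_{ij}^\top(y_1-y_2))^{2k}\big]\le(2kS)^k.$$
Good $a\in\mathcal C_i$ and $b\in\mathcal C_j$ satisfy $|v_{ij}^\top(x_a-x_b)|\ge\Delta/2$. By (R1) and (R2), the sum of $\Lambda_{ab}[1]$ over good pairs from different populations is at most
$$N^2\big(8kS/\Delta^2\big)^k\le N^2e^{-11L}\le\theta^2/2.$$
So at most $4\theta n^2$ such ordered pairs are joined.

*Missing edges.* Consider the relaxed configuration $(1-\theta)\Lambda+\theta\Lambda^*$. By (4), it admits the matrix that equals $1$ on good pairs from the same population and $(1-\theta)R_{ab}$ elsewhere. Since $R$ is nearly optimal, the sum of $1-R_{ab}$ over those pairs is at most $2\theta n^2$. So at most $4\theta n^2$ of these ordered pairs are not joined.

In all, the graph is wrong on at most $4\theta n^2$ unordered good pairs.

*Step (iii).* A conflict of three good vertices contains a wrong pair, so there are at most $4\theta n^3$ such conflicts. Each round therefore deletes a vertex that is not good with conditional probability at least $1/2$. The expected number of deleted vertices is at most six times the number of vertices that are not good.

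*Step (iv).* Suppose that the output and the graph disagree on a remaining pair. Then either the pair forms a conflict with some pivot, or it is an edge with both ends unassigned. Let $q=\lceil\theta^{-1/2}\rceil$. The expected numbers of pairs of these two kinds are at most
$$24q\theta n^2\qquad\text{and}\qquad\sum_a\deg(a)\Big(1-\frac{\deg(a)}n\Big)^q\le\frac{n^2}q.$$
Let $V$ be the set of remaining good vertices. Let $X$ be the number of unordered pairs in $V$ on which the output disagrees with the true partition. We have shown that $\mathbb EX\le C\sqrt\theta\,n^2$.

*The matching.* Put $V_j=V\cap\mathcal C_j$. Match $j$ with an output set $K$ if $K\cap V_j$ contains more than half of $V_j$ and more than half of $K\cap V$. This matching is one–to–one. Let $e_j$ be the number of points of $V_j$ that it misclassifies.

At least $e_j^2/4$ ordered pairs of disagreement begin in $V_j$. Indeed, if $j$ is matched, the $e_j$ points are separated from at least $e_j$ points of $V_j$. If no output set contains more than half of $V_j$, each point of $V_j$ is separated from at least half of $V_j$. In the remaining case, more than half of $V_j$ is grouped with at least as many points of $V\setminus V_j$.

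Hence $\sum_je_j\le\sqrt{8NX}$. The expectation of the right side is at most $C\varepsilon n$. □

### 5.3 Proof of Theorem 2.3

In case (a), let $w$ attain the minimum defining $t=t(p,12\varepsilon)$, and put $\delta=12\varepsilon+w+\ell(w)$. If $\delta\le\delta_0$, then Theorem 4.5(b) gives (12) with $S=Ct$. If $\delta>\delta_0$, then $w^{-2}\le Ct$, and Theorem 4.5(a) gives the same conclusion.

In case (b), apply Theorem 4.5(b) with $w=p_{\min}$ and $\delta=4\varepsilon$. It gives $S=C\log(1/\varepsilon)/\log(2+p_{\min}/\varepsilon)$. Since $N\le1/\varepsilon$, we also have $L\le2\log(1/\varepsilon)\le T$.

In both cases Proposition 5.2 applies. The size of the program is $n^{O(1)}$ by (3) and the count in 3.1. □

## 6 The lower bound

Following [9], we hide the mixture in one direction along which the contaminated law has many normal moments. What has to be shown is that this is possible with the *given* weights, up to degree $ct$. The fixed point method in the next lemma comes from the theory of designs, cf. [4] and [14].

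### 6.1 Lemma

There is an absolute constant $\beta\in(0,1)$ with the following property. Let $k\ge1$ and $R=\sqrt k/\beta$. Partition $\mathbb R$ into finitely many intervals $I_i$, and put $q_i=\gamma(I_i)$. Suppose that each interval that meets $[-R,R]$ has length at most $\beta/R$. Then there are points $x_i$ such that
$$\sum_iq_if(x_i)=\int f\,d\gamma\qquad\text{for all polynomials $f$ of degree at most }k.$$

**Proof.** Put $\tau=1/R$. Call $i$ *central* if $I_i$ meets $[-R,R]$, and then choose $y_i\in I_i\cap[-R,R]$. For the other $i$, let $y_i$ be the nearer of $\pm R$.

Let $\mathcal V$ be the space of polynomials of degree at most $k$ with $\gamma$–integral zero. For $f\in\mathcal V$ define
$$x_i(f)=y_i+\tau\,\frac{f'(y_i)}{|f'(y_i)|+1/4}\quad\text{for central }i,\qquad x_i(f)=y_i\quad\text{otherwise}.$$
We show that
$$\sum_iq_if(x_i(f))>0\qquad\text{if }\|f'\|_1=1.\tag{13}$$

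By 1.1(b), for small $\beta$,
$$\|f''\|_1\le\frac{C\beta}\tau,\qquad\int_{|x|>R}|f'|\,d\gamma\le3^ke^{-R^2/4}\le\beta.$$
On subintervals of $[-R-3\tau,R+3\tau]$ of length $4\tau$, the density $\varphi$ varies by a bounded factor. Hence every locally absolutely continuous $g$ satisfies
$$\sum_{i\text{ central}}\int_{I_i}|g-g(y_i)|\,d\gamma\le C\beta\tau\,\|g'\|_1.\tag{14}$$

For $g=f$, the same sum over the other intervals is at most $\int_{|x|>R}|f'(x)|\,\bar\Phi(|x|)\,dx\le\beta\tau$. Applying (14) to $f$ and to $|f'|$, we obtain
$$\sum_iq_if(y_i)\ge-C\beta\tau,\qquad\sum_{i\text{ central}}q_i|f'(y_i)|\ge1-C\beta.$$

For central $i$, Taylor's formula gives
$$f(x_i(f))\ge f(y_i)+\tau\Big(|f'(y_i)|-\frac14\Big)-\tau\int_{|x-y_i|\le\tau}|f''(x)|\,dx.$$
For each $x$, the central $i$ with $|x-y_i|\le\tau$ have total weight at most $C\tau\varphi(x)$. The weighted sum of the remainders is therefore at most $C\tau^2\|f''\|_1\le C\beta\tau$. So the sum in (13) is at least $\tau(3/4-C\beta)$, which is positive for small $\beta$.

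Define the continuous map $F:\mathcal V\to\mathcal V$ by $\langle F(f),g\rangle=\sum_iq_ig(x_i(f))$. By (13), $\langle F(f),f\rangle>0$ on the boundary of the convex body $\{\|f'\|_1\le1\}$. Brouwer's theorem gives a zero $f$ of $F$. The points $x_i(f)$ have the required property. □

### 6.2 Proposition

Let $0<\varepsilon\le1/3$ and $t=t(p,\varepsilon)\ge C$. Then there are an even $k\ge ct$, distinct real numbers $\alpha_1,\dots,\alpha_N$, and a law $\nu_0$ with the same first $k$ moments as $\gamma$, such that $\nu_0$ is within total variation distance $3\varepsilon$ of the law with masses $p_j$ at the points $\alpha_j$.

**Proof.** The weights that are not admissible have sum at most $\varepsilon$. Discard them, and multiply the others by $1-\varepsilon$. Divide the remaining mass, which is at least $\varepsilon$, into auxiliary weights that are smaller than $e^{-t}$ and smaller than all retained weights.

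Order all these weights as $q_1\le q_2\le\cdots$. Lay out intervals of $\gamma$–measure $q_i$, those with odd $i$ from $-\infty$ inwards and those with even $i$ from $+\infty$ inwards. By monotonicity of the weights, the mass on either side of $I_i$ is at least
$$\frac12\Big(\sum_{l<i}q_l-q_i\Big).\tag{15}$$

Let $k$ be the largest even integer not exceeding $c_2t$, where $c_2$ is a small constant. We verify the hypothesis of Lemma 6.1. Let $q_i=(1-\varepsilon)w$ with $w$ admissible, and put $\delta=\delta(w)$. By (2),
$$t\le(\delta/w)^2\log(4/\delta).\tag{16}$$

Suppose first that $\delta\ge9w$. We have $\sum_{l<i}q_l\ge\varepsilon+(1-\varepsilon)\ell(w)\ge(\delta-w)/2$, so (15) is at least $\delta/6$. On $I_i$ this gives
$$\varphi\ge\varphi\big(\bar\Phi^{-1}(\delta/6)\big)\ge c\,\delta\sqrt{\log(4/\delta)}.$$
By (16), the length of $I_i$ is at most $C/\sqrt t$. This is at most $\beta/R$ if $c_2$ is small.

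Suppose next that $\delta<9w$. Then (16) gives $q_i\le\delta\le4e^{-t/81}$. The auxiliary weights obey this bound as well. On the other hand, an interval longer than $\beta/R$ that meets $[-R,R]$ has mass at least $(\beta/R)\varphi(R+1)$. This exceeds $4e^{-t/81}$ if $c_2$ is small and $t$ is large.

Lemma 6.1 now gives a quadrature formula with weights $q_i$. Mix it with $\gamma$ in the proportions $1-\varepsilon$ and $\varepsilon$. Move its nodes slightly so that they become distinct. Restore the moments of orders $0,\dots,k$ by adding a polynomial to the density $\varepsilon\varphi$ on $[-1,1]$. If the nodes are moved little enough, the density stays positive. Call the resulting law $\nu_0$.

Let $\alpha_j$ be the node belonging to $p_j$, and choose further distinct points for the discarded weights. The two laws in the statement have common mass at least $(1-\varepsilon)^3\ge1-3\varepsilon$. □

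### 6.3 Proof of Theorem 2.4

Let $X\sim\nu_0$ and $Z\sim\gamma$ be independent. For $0<\sigma<1$, let $\nu$ be the law of $\sqrt{1-\sigma^2}\,X+\sigma Z$. It has the same first $k$ moments as $\gamma$. Put $P_v=P^\nu_v$ and
$$M_v=\sum_jp_j\,N_d\Big(\sqrt{1-\sigma^2}\,\alpha_jv,\;I-(1-\sigma^2)vv^\top\Big).$$
These two laws are within total variation distance $3\varepsilon$. Fix $\sigma$ so small that the separation of $M_v$ is at least $\Delta_0$.

Answer each query with its expectation under $N_d(0,I)$ whenever this answer is valid. Fix the internal randomness of the algorithm. If all answers are of this kind, the queries and the returned partition $K_1,\dots,K_N$ of $\mathbb R^d$ do not depend on $v$. By 1.1(d) and the union bound, this happens for all $v$ outside a set of measure $o(1)$, provided the constant $c$ of the theorem is small.

It remains to bound the accuracy of a fixed partition. Let $Y\sim N_d(0,I)$, and define
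$$\pi_i=\Pr[Y\in K_i],\qquad f_{i,v}=\Pr[Y\in K_i\mid v^\top Y]-\pi_i.$$
As $v$ runs through an orthonormal basis, the functions $f_{i,v}$ are projections of $1_{K_i}$ onto mutually orthogonal subspaces. Averaging over bases gives $\mathbb E_v\|f_{i,v}\|_2^2\le1/d$.

Population $j$ of $M_v$ has a density $r_j(v^\top x)$ with respect to $N_d(0,I)$, where $r_j\in L^2(\gamma)$ does not depend on $d$. The probability that it gives to $K_i$ thus differs from $\pi_i$ by at most $\|r_j\|_2\|f_{i,v}\|_2$. Under every relabeling, the accuracy is therefore at most
$$\max_jp_j+\sum_{i,j}\|r_j\|_2\,\|f_{i,v}\|_2.$$
The expectation of the last sum tends to zero as $d\to\infty$. □
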